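# A Short Proof of the Error Estimates for Monte Carlo Quasi-Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a single elementary proof of the maximal mean squared error estimate and the mean $L^p$-error estimate ($1\le p\le 2$) of Gao, Sun, Wu, and Zhou [*SIAM J. Sci. Comput.*, 42 (2020), pp. A2262–A2280]. The sites are independent and uniform in a bounded domain, and errors are measured at a fixed positive distance from its boundary. The kernel is square integrable and satisfies a moment condition of order $l$. The target lies in $W^l_\infty(\mathbb R^d)$ for the first estimate and in $W^l_p(\mathbb R^d)$ for the second. Jensen's inequality bounds the mean error by that of a random combination of translates of the target. Taylor's formula then leaves finitely many scalar Monte Carlo integrals, which depend neither on the target nor on $p$. No embedding theorem is applied to the target, and the restriction $l>d/2$ disappears.

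**Key words.** quasi-interpolation, Monte Carlo approximation, moment condition, scattered data, Jensen's inequality

**AMS subject classifications.** 41A25, 41A63, 65C05, 65D15

## 1. Introduction

Quasi-interpolation turns scattered data into an approximant without solving a linear system. For random sites, Gao, Sun, Wu, and Zhou [5] studied a scheme that consists of one Monte Carlo average. We show that its error analysis reduces to the Monte Carlo integration of a few moments of the kernel.

Let $d,l\ge1$ be integers. The Sobolev space $W_p^l(\mathbb R^d)$ carries the norm $\|f\|_{W^l_p}=\sum_{|\alpha|\le l}\|D^\alpha f\|_p$. Throughout, $V\subset\Omega$ are bounded domains in $\mathbb R^d$ such that, for some $0<c<1$,

$$|x-t|\ge c\qquad\text{whenever } x\in V,\ t\notin\Omega. \tag{1.1}$$

Let $\Psi\in L^2(\mathbb R^d)$ satisfy the moment condition of order $l$ (Definition 2.1), and write $\Psi_h(z)=h^{-d}\Psi(z/h)$. With $X_1,\dots,X_N$ independent and uniform in $\Omega$, the scheme is

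$$Qf(x)=\frac{|\Omega|}{N}\sum_{j=1}^N f(X_j)\Psi_h(x-X_j),\qquad x\in V. \tag{1.2}$$

For $h=N^{-1/(2l+d)}$ we prove two estimates, with $C$ independent of $N$ and $f$.

(i) If $f\in W^l_\infty(\mathbb R^d)$, then

$$\sup_{x\in V}\mathbb E\,|Qf(x)-f(x)|^2\le C\,\|f\|_{W^l_\infty}^2\,N^{-\frac{2l}{2l+d}}. \tag{1.3}$$

(ii) If $1\le p\le2$ and $f\in W^l_p(\mathbb R^d)$, then

$$\mathbb E\,\|Qf-f\|_{L^p(V)}^p\le C\,\|f\|_{W^l_p}^p\,N^{-\frac{pl}{2l+d}}. \tag{1.4}$$

These contain the main result of [5], namely Theorems 3.1 and 3.2 there, which assume $l>d/2$. The hypotheses are compared in Remark 2.1.

The proof in [5] passes through $\Psi_h*f$. It combines a convolution theorem of Cheney and coauthors [2, 7], a boundary estimate, a variance estimate, and a Sobolev embedding, and it treats (1.3) and (1.4) in turn. The same division into convolution error and sampling error underlies the related work [3, 4, 11, 12], and it is standard for kernel estimators [8, 13]. Its most economical form known to us integrates the variance over $x$, as Sun [11, Theorem 4.3] does on the torus. This produces $\|f\|_2$, so for $p<2$ one still needs the embedding $W^l_p\subset L^2$.

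We never take the variance of an expression that involves $f$. At each fixed $x$, we replace the displacements $x-X_j$ by random vectors that do not depend on $x$. The approximant becomes a finite combination of translates of the truncated target, and the triangle inequality estimates its error in all $L^p$ norms at once. The convolution theorem, the embedding of the target, and the separate treatment of the two estimates are then unnecessary.

The ingredients are classical. Taylor's formula in $L^p$ is the usual tool for the bias of a kernel estimator; see [8, Lemma 10] and [13, Chapter 1]. Expanding an error in discrete kernel moments is familiar from particle methods; see Schrader, Reboux, and Sbalzarini [10]. Inserting auxiliary random variables and removing them by Jensen's inequality is a standard device for sums of independent variables [6]. Our contribution is the comparison in Lemma 3.1, which joins these ideas and which we have not seen used for this problem.

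Section 2 fixes the hypotheses and records two elementary facts. Section 3 contains the proof, and section 4 discusses its scope.

## 2. Preliminaries

All functions are real valued, and we fix finite Borel representatives. If $f\in W^l_\infty(\mathbb R^d)$, we use the continuous representatives of $D^\alpha f$ for $|\alpha|<l$. We write $\|\cdot\|_{p,V}$ for the norm of $L^p(V)$ when $p<\infty$, and $\|\cdot\|_{\infty,V}$ for the supremum norm over all points of $V$.

### 2.1. Moment condition and Taylor's formula

**Definition 2.1.** *A function $\Psi\in L^1(\mathbb R^d)$ satisfies the moment condition of order $l$ if*

$$M:=\int_{\mathbb R^d}|z|^l|\Psi(z)|\,dz<\infty\qquad\text{and}\qquad\int_{\mathbb R^d}z^\alpha\Psi(z)\,dz=\delta_{\alpha,0}\quad(|\alpha|<l).$$

By scaling,

$$\int_{\mathbb R^d}|z|^l|\Psi_h(z)|\,dz=Mh^l,\qquad\int_{\mathbb R^d}z^\alpha\Psi_h(z)\,dz=\delta_{\alpha,0}\quad(|\alpha|<l). \tag{2.1}$$

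*Remark 2.1.* Our two standing hypotheses are also used in [5].

1. The variance bound in [5] uses $\Psi\in L^2$. This holds for every bounded integrable kernel. It also follows from the formal assumptions of [5], which include $\Psi\in L^1\cap W^l_q$ for some $1\le q\le\infty$ and $l>d/2$. Indeed, $L^1\cap L^q\subset L^2$ if $q\ge2$, while $W^l_q(\mathbb R^d)\subset L^2$ if $1\le q<2$ and $l>d/q-d/2$ [1, Theorem 4.12].
2. Condition (1.1) is the property used in the proof of [5, Lemma 3.1]. The distance between $\partial V$ and $\partial\Omega$ is called a Hausdorff distance there, but it must be read as the ordinary distance between sets. Otherwise (1.3) would fail for $\Omega=(0,2)$, $V=(0,1)$, a Gaussian kernel, and $f=1$ on $\Omega$, because $\lim_{x\downarrow0}\mathbb E\,Qf(x)<1/2$.

**Lemma 2.1.** *Let $1\le p\le\infty$, $f\in W^l_p(\mathbb R^d)$, and $g=f\mathbf 1_\Omega$. For $z\in\mathbb R^d$, define $R_z$ by*

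$$g(x-z)=\sum_{|\alpha|<l}\frac{(-z)^\alpha}{\alpha!}D^\alpha f(x)+R_z(x). \tag{2.2}$$

*Then $\|R_z\|_{p,V}\le c^{-l}|z|^l\|f\|_{W^l_p}$.*

*Proof.* First put $f$ in place of $g$. For smooth $f$ the remainder is

$$\sum_{|\alpha|=l}\frac{(-z)^\alpha}{\alpha!}\int_0^1 l(1-t)^{l-1}D^\alpha f(x-tz)\,dt.$$

By Minkowski's inequality, its $L^p(\mathbb R^d)$ norm is at most $|z|^l\sum_{|\alpha|=l}\|D^\alpha f\|_p$. This bound extends to all $f\in W^l_p$ by mollification: the norms $\|D^\alpha f\|_p$ do not increase, and the remainders converge in $L^p$ if $p<\infty$ and pointwise if $p=\infty$.

Now replace $f(x-z)$ by $g(x-z)$. If $|z|<c$, nothing changes on $V$, by (1.1). If $|z|\ge c$, the norm changes by at most $\|f\|_p\le c^{-l}|z|^l\|f\|_p$. ∎

### 2.2. Monte Carlo integration on a ball

Let $B$ be the ball of radius $r=1+\operatorname{diam}\Omega$ about the origin, and let $Y_1,\dots,Y_N$ be independent and uniform in $B$. For $u\in L^2(B)$, the average

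$$A_N[u]=\frac{|B|}{N}\sum_{j=1}^Nu(Y_j)$$

has mean $\int_Bu$. By independence, its variance is at most $|B|N^{-1}\int_Bu^2$. Hence, for every real $a$,

$$\mathbb E\,(A_N[u]-a)^2\le\Big(\int_Bu-a\Big)^2+\frac{|B|}{N}\int_Bu^2. \tag{2.3}$$

## 3. Error estimates for the Monte Carlo quasi-interpolation scheme

With $g=f\mathbf 1_\Omega$, we compare $Qf$ with

$$Sf(x)=\frac{|B|}{N}\sum_{j=1}^N\Psi_h(Y_j)\,g(x-Y_j). \tag{3.1}$$

Neither the weights nor the shifts in (3.1) depend on $x$.

**Lemma 3.1.** *For every $x\in V$ and $1\le q<\infty$,*

$$\mathbb E\,|Qf(x)-f(x)|^q\le\mathbb E\,|Sf(x)-f(x)|^q.$$

*Proof.* The point $x-Y_j$ is uniform in $x-B\supset\Omega$. It lands in $\Omega$ with probability $\theta=|\Omega|/|B|$, and it is uniform in $\Omega$ when it does. Thus $Sf(x)$ has the same distribution as

$$\frac{|B|}{N}\sum_{j=1}^N\varepsilon_j\,f(X_j)\Psi_h(x-X_j),$$

where the $\varepsilon_j\in\{0,1\}$ have mean $\theta$ and are independent of each other and of the sites. Averaging this sum over the $\varepsilon_j$ gives $Qf(x)$. Apply Jensen's inequality to that finite average, and then take the expectation over the sites. ∎

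**Theorem 3.1.** *Assume (1.1), and let $\Psi\in L^2(\mathbb R^d)$ satisfy the moment condition of order $l\ge1$. There is a constant $C$, depending only on $d,l,c,\Omega,\Psi$, such that for all $N\ge1$ and $h>0$,*

$$\sup_{x\in V}\mathbb E\,|Qf(x)-f(x)|^2\le C\,\|f\|^2_{W^l_\infty}\Big(h^{2l}+\frac1{Nh^d}\Big),\qquad f\in W^l_\infty(\mathbb R^d), \tag{3.2}$$

*and, for $1\le p\le2$,*

$$\mathbb E\,\|Qf-f\|^p_{p,V}\le C\,\|f\|^p_{W^l_p}\Big(h^{2l}+\frac1{Nh^d}\Big)^{p/2},\qquad f\in W^l_p(\mathbb R^d). \tag{3.3}$$

*The choice $h=N^{-1/(2l+d)}$ gives (1.3) and (1.4).*

*Proof.* Substituting (2.2) into (3.1) gives

$$Sf-f=\sum_{|\alpha|<l}\frac{(-1)^{|\alpha|}}{\alpha!}\big(A_N[z^\alpha\Psi_h]-\delta_{\alpha,0}\big)D^\alpha f+\frac{|B|}{N}\sum_{j=1}^N\Psi_h(Y_j)R_{Y_j}.$$

By the triangle inequality and Lemma 2.1, for every $1\le p\le\infty$,

$$\|Sf-f\|_{p,V}\le c^{-l}\|f\|_{W^l_p}\,\Delta, \tag{3.4}$$

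where

$$\Delta=\sum_{|\alpha|<l}\big|A_N[z^\alpha\Psi_h]-\delta_{\alpha,0}\big|+A_N\big[|z|^l|\Psi_h|\big].$$

This is a sum of $m=\binom{l-1+d}{d}+1$ terms of the form $|A_N[u]-a|$, and each satisfies

$$|u|\le r^l|\Psi_h|\ \text{ on }B,\qquad\Big|\int_Bu-a\Big|\le Mh^l. \tag{3.5}$$

The first inequality holds because $r\ge1$. For the last term of $\Delta$, where $a=0$, the second is immediate from (2.1). For the other terms, (2.1) gives $\int_Bu-a=-\int_{\mathbb R^d\setminus B}z^\alpha\Psi_h$, and $|z^\alpha|\le|z|^l$ outside $B$.

Now (2.3), (3.5), and $\|\Psi_h\|_2^2=h^{-d}\|\Psi\|_2^2$ yield

$$\mathbb E\,\Delta^2\le m^2\Big(M^2h^{2l}+\frac{|B|\,r^{2l}\,\|\Psi\|_2^2}{Nh^d}\Big). \tag{3.6}$$

Lemma 3.1 with $q=2$ and (3.4) with $p=\infty$ bound the left side of (3.2) by $c^{-2l}\|f\|_{W^l_\infty}^2\mathbb E\Delta^2$. For $1\le p\le2$, integrating Lemma 3.1 with $q=p$ over $V$ gives

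$$\mathbb E\,\|Qf-f\|_{p,V}^p\le\mathbb E\,\|Sf-f\|_{p,V}^p\le c^{-lp}\|f\|_{W^l_p}^p\,\mathbb E\Delta^p, \tag{3.7}$$

and $\mathbb E\Delta^p\le(\mathbb E\Delta^2)^{p/2}$. Both estimates follow from (3.6). ∎

*Remark 3.1.* Avoiding the variance of $Qf(x)$ has two further consequences. In the examples below, $d=3$, $x_0\in V$, and $\chi$ is a smooth compactly supported function equal to $1$ near $x_0$.

1. The proof of [5, Theorem 3.2] invokes $W^l_p\subset L^\infty$ for $l>d/2$ and all $p\ge1$. This inclusion can fail when $p<2$: the function $\chi(x)|x-x_0|^{-1/2}$ is unbounded and lies in $W_1^2(\mathbb R^3)$. Theorem 3.1 shows that the estimate stated in [5] nevertheless holds for all $1\le p\le2$.
2. For $l\le d/2$ the variance need not be finite. The function $f(x)=\chi(x)|x-x_0|^{-3/2}$ lies in $W_1^1(\mathbb R^3)$ but not in $L^2(\Omega)$. With a Gaussian kernel, $Qf(x)$ has infinite variance at every $x\in V$. Yet (1.4) gives $\mathbb E\|Qf-f\|_{1,V}=O(N^{-1/5})$ for $h=N^{-1/5}$.

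Inequality (3.7) is valid for every finite $p\ge1$, so larger exponents require only a higher moment of $\Delta$.

**Corollary 3.1.** *In addition to the hypotheses of Theorem 3.1, suppose that $2<p<\infty$, $\Psi\in L^p(\mathbb R^d)$, and $Nh^d\ge1$. Then (3.3) holds for this $p$, with $C$ depending also on $p$.*

*Proof.* Rosenthal's inequality [9, Theorem 3] states that, for $p>2$, independent centered random variables $\xi_j$ with finite $p$th moments satisfy

$$\mathbb E\Big|\sum_j\xi_j\Big|^p\le C_p\Big[\Big(\sum_j\mathbb E\xi_j^2\Big)^{p/2}+\sum_j\mathbb E|\xi_j|^p\Big].$$

For each $u$ in (3.5), take $\xi_j=N^{-1}\big(|B|u(Y_j)-\int_Bu\big)$. Then

$$\sum_j\mathbb E\xi_j^2\le \frac{C}{Nh^d},\qquad\sum_j\mathbb E|\xi_j|^p\le C(Nh^d)^{1-p}\le C(Nh^d)^{-p/2}.$$

Since $|A_N[u]-a|\le Mh^l+|\sum_j\xi_j|$, we obtain $\mathbb E\Delta^p\le C\big(h^{lp}+(Nh^d)^{-p/2}\big)$. Insert this in (3.7). ∎

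## 4. Conclusions and discussion

Both main estimates of [5] follow from the second moment of one scalar random variable $\Delta$, which measures how well a random sample reproduces the moments of the kernel. For $p=2$ or $p=\infty$ alone, the usual bias–variance argument needs no embedding and is comparably short. The simplification lies in covering the whole theorem, including $1\le p<2$, with Taylor's formula, Jensen's inequality, and the variance of a sample mean. The same argument works for every $l\ge1$.

The method has two limitations. Its stochastic term carries the full Sobolev norm of $f$, whereas a direct variance calculation, when available, gives $\|f\|_2$ or $\|f\|_\infty$. Also, Lemma 3.1 compares distributions at one point at a time, so it does not bound $\mathbb E\sup_{x\in V}|Qf(x)-f(x)|$. We have not treated the supplementary results of [5] on noisy data and asymptotic normality.
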